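# Alternative and Minimax Theorems for Strategies with Bounded Support

Claude

*Autonomous unpublished manuscript*

We study the minimax equality when each player may mix at most $k$ pure strategies. Suppose that the minimizer's strategy space is compact and the payoff is lower semicontinuous on it. Then the equality holds as soon as it holds in all subgames with at most $k^2+1$ rows and columns (4 if $k=2$). This size is optimal for every $k$, and the case $k=1$ is Shapley's saddle point theorem. We also prove a sharp theorem of the alternative for such strategies in finite games. In contrast, for $k\ge3$ no finite-order version of Stefanescu's weak concavity and convexity implies the equality, even when imposed against every set of the opponent's pure strategies.

## 1. INTRODUCTION

Minimax theorems for pure strategies usually have hypotheses that involve two strategies at a time. Fan [4] requires every mixture of two strategies to be dominated by a pure one. Stefanescu [8] asks much less of the first player. His *weak concavity* says only that two-point mixtures do not raise the security level against certain subsets of the opponent's strategies. His proofs rest on theorems of the alternative for two functions. Shapley [6] showed that a matrix has a saddle point if all its $2\times2$ submatrices have one.

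Weak concavity compares the first two terms of a sequence $v_1\le v_2\le\cdots$, where $v_k$ is the first player's security level with $k$-point mixtures. Let $w_1\ge w_2\ge\cdots$ be the corresponding sequence for the second player. We ask whether the equality

$$v_k=w_l \tag{1}$$

also follows from conditions on a bounded number of strategies at a time and, if so, what replaces the number two.

The answer depends on the kind of condition. For conditions on subgames, the test for $v_k=w_k$ has size exactly $k^2+1$, except that the size is 4 for $k=2$. For the corresponding theorem of the alternative in finite games, exactly $k+l$ functions replace the two.

Conditions of weak concavity type restrict only the opponent and compare with $N$-point mixtures. They yield the alternative in all finite games if and only if $\min\{k,l\}=1$ and $N\ge k+l$. For $k,l\ge3$, even their strongest form considered here does not yield (1), whatever $N$ may be.

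The closest earlier result is Shapley's. Its extensions known to us, such as [3, 5], concern pure solutions and $2\times2$ subgames. Bounds on optimal supports have been obtained from convexity of the payoff [1, 2]. No structure of that kind is assumed here.

## 2. BOUNDED MIXING AND RELATED PROPERTIES

A game is a triple $(X,Y,f)$ with $f\colon X\times Y\to\mathbf R$. The first player chooses a row $x\in X$ and maximizes. The second chooses a column $y\in Y$ and minimizes. A *subgame* is given by nonempty sets $E\subseteq X$ and $F\subseteq Y$.

Let $\Delta_k(E)$ be the set of probability measures on $E$ supported by at most $k$ points. Extend $f$ bilinearly and put

$$v_k(E,F)=\sup_{p\in\Delta_k(E)}\inf_{y\in F}f(p,y),\qquad w_l(E,F)=\inf_{q\in\Delta_l(F)}\sup_{x\in E}f(x,q).$$

We omit the arguments when they are $(X,Y)$. A finite game has a mixed value $v$, and $v_k\le v\le w_l$. We use the classical fact [7] that in an $m\times n$ game

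$$v_j=v=w_j\qquad\text{for } j\ge\min\{m,n\}. \tag{2}$$

**Definition 1.** A finite game is *$k$-solvable* if $v_k=w_k$, that is, if both players have optimal strategies with at most $k$ points. It is *$k$-critical* if it is not $k$-solvable but all its proper subgames are.

**Definition 2.** A finite game satisfies the *$(k,l)$-alternative at $\alpha$* if $v_k>\alpha$ or $w_l\le\alpha$.

For a finite game, (1) is equivalent to the validity of this alternative at every $\alpha$.

*Remark 1.* A finite game has only finitely many numbers $v_j(E,F)$ and $w_j(E,F)$. A small increase of $\alpha$ makes it different from all of them without changing which of them exceed it. The two players may therefore be treated symmetrically in statements about the alternative.

**Definition 3.** Let $N\ge\max\{k,l\}$. A game is *$(k,N)$-weakly concavelike* if $v_N(X,F)=v_k(X,F)$ for every nonempty $F\subseteq Y$. It is *$(l,N)$-weakly convexlike* if $w_N(E,Y)=w_l(E,Y)$ for every nonempty $E\subseteq X$.

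For $(k,N)=(1,2)$, the first condition says that every family $(f(\cdot,y))_{y\in F}$ is weakly concavelike in the sense of [8]. Unlike Fan's condition, it cannot be iterated.

**Example 1.** Take $N+1$ columns, the rows $\mathbf 1-e_i$ for $1\le i\le N+1$, and a constant row with entries $1-1/N$. Then $v_1(X,F)=v_N(X,F)=1$ for $F\ne Y$, and $v_1=v_N=1-1/N$. The game is $(1,N)$-weakly concavelike, but its value is $1-1/(N+1)$.

## 3. THE MINIMAX THEOREMS

Put $h(2)=4$, and $h(k)=k^2+1$ for $k\ne2$.

**Theorem 3.1.** *Let $Y$ be compact and let $f(x,\cdot)$ be lower semicontinuous for every $x\in X$. Assume that every $m\times n$ subgame with*

$$\min\{m,n\}\le2k,\qquad \max\{m,n\}\le h(k) \tag{3}$$

*is $k$-solvable. Then $v_k=w_k$.*

For finite games and $k=1$, this is Shapley's theorem. The next case concerns the two-point mixtures of [8].

**Corollary 1.** *If all submatrices with at most four rows and four columns are 2-solvable, then so is the whole matrix.*

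By (2), the theorem also gives the following.

**Corollary 2.** *A finite game that is not $k$-solvable has a subgame that is $2k$-solvable but not $k$-solvable.*

The bound $h(k)$ in (3) cannot be lowered, and the bound $2k$ cannot be lowered by more than two.

**Theorem 3.2.** (a) *For every $k\ge1$ there is a $k$-critical game of size $(k+1)\times h(k)$.*

(b) *For every $k\ge3$ there is a $k$-critical game of size $(2k-2)\times(2k-2)$.*

The third theorem concerns Definition 3.

**Theorem 3.3.** (a) *If $\min\{k,l\}=1$ and $N\ge k+l$, then every finite game that is $(k,N)$-weakly concavelike and $(l,N)$-weakly convexlike satisfies* (1).

(b) *If $k,l\ge3$, then for every $N\ge\max\{k,l\}$ there is a finite game with these two properties for which $v_k<w_l$.*

We do not settle the case $\min\{k,l\}=2$ of Theorem 3.3. Its counterpart at a fixed level is settled for all $k,l$ in Theorem 4.3.

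The proofs are given in Section 5.

## 4. THREE THEOREMS OF THE ALTERNATIVE

All games in this section are finite.

**Theorem 4.1.** *Suppose that the $(k,l)$-alternative at $\alpha$ holds in every $m\times n$ subgame with*

$$(m-k)(n-l)\le kl. \tag{4}$$

*Then it holds in the whole game. In particular, it suffices to assume it for the subgames with $\min\{m,n\}\le k+l$.*

**Theorem 4.2.** *For all $k,l\ge1$ there are a $(k+l)\times(k+l)$ game and a number $\alpha$ such that the $(k,l)$-alternative at $\alpha$ fails in the game and holds in all its proper subgames.*

For the third theorem, consider the conditions

$$\begin{aligned}
v_N(X,F)>\alpha&\ \Longrightarrow\ v_k(X,F)>\alpha&&\text{for all nonempty }F\subseteq Y,\\
w_N(E,Y)\le\alpha&\ \Longrightarrow\ w_l(E,Y)\le\alpha&&\text{for all nonempty }E\subseteq X.
\end{aligned}\tag{5}$$

**Theorem 4.3.** *Let $N\ge\max\{k,l\}$. Conditions* (5) *imply the $(k,l)$-alternative at $\alpha$ in every finite game if and only if $\min\{k,l\}=1$ and $N\ge k+l$.*

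We first prove three lemmas.

**Lemma 1.** *In an $m\times n$ game, suppose that for each column $y$ and each row $x$ there are $p^y\in\Delta_k(X)$ and $q^x\in\Delta_l(Y)$ with*

$$f(p^y,y')\ge\alpha\quad(y'\ne y),\qquad f(x',q^x)<\alpha\quad(x'\ne x).$$

*Then* (4) *holds, and $\min\{m,n\}\le k+l$.*

*Proof.* If $y\notin\operatorname{supp}q^x$, then $f(p^y,q^x)\ge\alpha$. If $x\notin\operatorname{supp}p^y$, then $f(p^y,q^x)<\alpha$. Hence every pair $(x,y)$ satisfies $x\in\operatorname{supp}p^y$ or $y\in\operatorname{supp}q^x$. Counting pairs gives $mn\le kn+lm$, which is (4). It also gives $mn\le(k+l)\max\{m,n\}$. ∎

The next construction adapts the familiar greedy method for circular arcs. Let $\kappa,\lambda$ be coprime positive integers, and choose integers $a,b$ with $a\lambda-b\kappa=1$. Put $s=\kappa+\lambda$ and $r=a+b$, so that

$$b/\lambda<r/s<a/\kappa.$$

Write $[u]=\lfloor u/s\rfloor$. For $x,y\in\mathbf Z^d$ define

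$$\Phi(x,y)=\sum_{j=1}^d\big([y_j-x_j]-[y_j-x_{j-1}]\big),\qquad\text{where }x_0=x_d+r.$$

This function has period $s$ in each variable. It therefore defines a game in which both strategy sets are $(\mathbf Z/s\mathbf Z)^d$.

**Lemma 2.** *In this game, the uniform strategy of either player gives the payoff $r/s$ against every reply. If $E=\prod E_j$ and $F=\prod F_j$ form a proper subgame, then*

$$v_\kappa(E,F)\ge a/\kappa\qquad\text{or}\qquad w_\lambda(E,F)\le b/\lambda.$$

*Proof.* The mean of $[u+t]-[u'+t]$ over a period in $t$ is $(u-u')/s$. Grouping the terms of $\Phi$ by the $y_j$, or by the $x_j$, gives the first assertion.

Regard $E_j,F_j$ as periodic subsets of $\mathbf Z$. Given $t\in E_d$, put $\xi_0=t+r$ and define successively

$$\zeta_j=\min\{y\in F_j: y\ge\xi_{j-1}\},\qquad \xi_j=\max\{x\in E_j:x\le\zeta_j\}\qquad(1\le j\le d).$$

This produces $\xi(t)\in E$, $\zeta(t)\in F$, and a map $T(t)=\xi_d$ of $E_d$ into itself. For $y_j\in F_j$ and $x_j\in E_j$, periodicity gives

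$$[y_j-\xi_j]\ge[y_j-\zeta_j]=[y_j-\xi_{j-1}],\qquad [\zeta_j-x_j]=[\xi_j-x_j].$$

Using also $\zeta_j\ge\xi_{j-1}$, we obtain for $x\in E$ and $y\in F$

$$\begin{aligned}
\Phi(\xi(t),y)&\ge[y_1-r-t]-[y_1-r-T(t)],\\
\Phi(x,\zeta(t))&\le[T(t)-x_d]-[t-x_d].
\end{aligned}$$

Both bounds telescope along an orbit of $T$. If $T^\kappa(t)\ge t+as$ for some $t$, the uniform mixture of $\xi(t),\dots,\xi(T^{\kappa-1}t)$ guarantees $a/\kappa$. If $T^\lambda(t)\le t+bs$ for some $t$, the uniform mixture of $\zeta(t),\dots,\zeta(T^{\lambda-1}t)$ concedes at most $b/\lambda$.

Suppose that neither happens. Then $T^\kappa(t)\le t+as-1$ and $T^\lambda(t)\ge t+bs+1$ for all $t\in E_d$. Hence

$$\kappa(bs+1)\le T^{\kappa\lambda}(t)-t\le\lambda(as-1).$$

The outer members are equal, so $T^\lambda(t)=t+bs+1$ for all $t\in E_d$. Thus $E_d=\mathbf Z$ and $T$ permutes the residues modulo $s$. Modulo $s$, the map $T$ factors through every $E_j$ and every $F_j$. All these sets therefore contain every residue, and the subgame is not proper. ∎

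**Lemma 3.** *For every $N\ge2$ there is a finite game such that*

(i) *$v_N<0<v$;*

(ii) *for each nonempty $F\subseteq Y$, either $v_2(X,F)>0$ or $v_N(X,F)<0$;*

(iii) *for each nonempty $E\subseteq X$, either $w_2(E,Y)<0$ or $v(E,Y)>0$.*

*Proof.* Let $V$ be the space of real polynomials of degree at most $N$, with a Euclidean norm. Let $V_0$ consist of those of degree less than $N$, and $\mathcal M$ of the monic ones of degree $N$. Let $S$ be the set of linear functionals of norm one that vanish at some member of $\mathcal M$ having all its roots in $[0,1]$.

The set $S$ is compact, and none of its members vanishes identically on $V_0$. Hence the continuous function

$$(b_1,\dots,b_N)\longmapsto\max_{Q\in V_0,\ \|Q\|=1}\ \min_i|b_i(Q)|$$

exceeds some $\eta>0$ everywhere on $S^N$. Choose a finite $\eta$-net $(b_g)_{g\in G}$ in $S$, indexed by an arbitrary set $G\subset[0,1]$ with $|G|>N$. Put

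$$T_g=\{P\in\mathcal M:b_g(P)<-\eta\|P\|\}.$$

These sets have two properties.

(A) A nonzero linear combination $\ell$ of at most $N$ evaluations at points of $G$ is negative throughout some $T_g$. Indeed, $\ell/\|\ell\|$ belongs to $S$, and we may take $b_g$ within $\eta$ of it.

(B) For each $P\in\mathcal M$ there is $Q_P\in V_0$ such that, for every zero $g\in G$ of $P$, one of $P\pm Q_P$ belongs to $T_g$. Indeed, there are at most $N$ such zeros. Take a large multiple of a unit vector $Q\in V_0$ with $|b_g(Q)|>\eta$ for all of them.

Let $\mathcal R\subset\mathcal M$ contain one polynomial for each pattern of signs $+,-,0$ that members of $\mathcal M$ take on $G$. Define

$$X=G\times\{1,-1\},\qquad Y=\{P\pm Q_P:P\in\mathcal R\},$$

$$f((g,\sigma),P)=\sigma P(g)-\delta\,\mathbf 1_{T_g}(P)+\varepsilon.$$

Here $\delta>0$ is chosen small first, and then $\varepsilon>0$. By (B), every $T_g$ meets $Y$.

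To prove (iii), consider the unperturbed payoff $\sigma P(g)$ on $E\times Y$. If its value is positive, then $v(E,Y)>0$ for small $\delta$. This applies to $E=X$, because a mixture of columns is monic and cannot vanish on all of $G$.

Otherwise some $P\in\mathcal M$, and hence some $P\in\mathcal R$, satisfies $\sigma P(g)\le0$ on $E$. Consider the equal mixture of $P\pm Q_P$. Against $(g,\sigma)\in E$, it pays at most $-|P(g)|+\varepsilon$ if $P(g)\ne0$, and at most $-\delta/2+\varepsilon$ if $P(g)=0$. Thus $w_2(E,Y)<0$ for small $\varepsilon$.

Now let $p\in\Delta_N(X)$, and let $s_g$ be its total weight on the two rows $(g,\pm1)$. Then

$$f(p,P)-\varepsilon=\ell(P)-\delta\sum_g s_g\mathbf 1_{T_g}(P),$$

where $\ell$ combines at most $N$ evaluations. The right side is negative throughout some $T_g$. This follows from (A) if $\ell\ne0$; if $\ell=0$, take any $g$ with $s_g>0$. Consequently

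$$\min_{g\in G}\ \max_{P\in T_g\cap Y}\big(f(p,P)-\varepsilon\big)$$

is a negative continuous function on the compact set $\Delta_N(X)$, independent of $\varepsilon$. For small $\varepsilon$, therefore, each $f(p,\cdot)$ is negative throughout some $T_g\cap Y$.

If $F$ meets every $T_g$, as $Y$ does, it follows that $v_N(X,F)<0$. If $F$ misses $T_g$, the equal mixture of $(g,\pm1)$ pays $\varepsilon$ on $F$. This proves (ii) and completes (i). ∎

*Proof of Theorem 4.1.* Take a minimal subgame in which the alternative fails. It has at least two rows and two columns. By Remark 1, we may assume that all comparisons with $\alpha$ are strict and that its value exceeds $\alpha$.

After deletion of a column, the value still exceeds $\alpha$, so the alternative gives $v_k>\alpha$. After deletion of a row, we still have $v_k<\alpha$, so it gives $w_l<\alpha$. By Lemma 1, the minimal subgame is among those assumed to satisfy the alternative, a contradiction. ∎

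*Proof of Theorem 4.2.* Apply Lemma 2 with $d=\gcd(k,l)$, $\kappa=k/d$ and $\lambda=l/d$. Using the representatives $0,\dots,s-1$, write $\Phi(x,y)=\sum_{i,j}\varphi_{ij}(x_i,y_j)$.

Let $X=Y=\{1,\dots,d\}\times\{0,\dots,s-1\}$. This set has $k+l$ elements, divided into $d$ classes by the first coordinate. Fix $\theta$ with $b/\lambda<\theta<r/s$, and for small $\eta>0$ put

$$f((i,x),(j,y))=\delta_{ij}+\eta\varphi_{ij}(x,y),\qquad \alpha=\frac1d+\frac{\eta\theta}{d^2},$$

where $\delta_{ij}$ is the Kronecker symbol. There are finitely many subgames, so one $\eta$ will serve for all of them.

First suppose that a subgame omits an entire class of rows or columns. If it contains a column of class $j$ but no row of class $j$, that column concedes only $O(\eta)<\alpha$. Otherwise it contains $d'<d$ column classes and a row of each corresponding class. The uniform mixture of these $d'\le k$ rows guarantees $1/d'+O(\eta)>\alpha$.

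Now suppose that the subgame retains nonempty parts $E_j,F_j$ of all classes. Suppose that a strategy on $\prod E_j$, with marginals $p_i$, guarantees more than $\theta$ against $\prod F_j$ for the payoff $\Phi$. Put

$$m_j=\min_{y\in F_j}\sum_i\varphi_{ij}(p_i,y),\qquad \bar m=\frac1d\sum_jm_j>\frac\theta d.$$

For the payoff $f$, give class $j$ the weight $1/d+\eta(\bar m-m_j)/d$ and use $p_j$ within it. This guarantees

$$1/d+\eta\bar m/d+O(\eta^2)>\alpha.$$

A $\kappa$-point strategy becomes a strategy with at most $d\kappa=k$ points. In the same way, a $\lambda$-point strategy of the second player that concedes less than $\theta$ becomes an $l$-point strategy that concedes less than $\alpha$. By Lemma 2, every proper subgame satisfies the alternative.

In the whole game, the uniform strategy for $\Phi$ shows that $v>\alpha$, so $w_l>\alpha$. If one row is deleted and all columns are kept, the first possibility in Lemma 2 is excluded by $r/s<a/\kappa$. The remaining game thus has value less than $\alpha$. Hence $v_k<\alpha$. ∎

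*Proof of Theorem 4.3.* If $k,l\ge2$, the game of Lemma 3 satisfies (5) at $\alpha=0$ and violates the alternative.

If $N<k+l$, use the game of Theorem 4.2. A strategy witnessing a premise in (5) omits a row or a column. The alternative in the corresponding proper subgame gives the required conclusion. Thus (5) holds, while the alternative fails in the whole game.

For the converse, assume by symmetry that $l=1$ and $N\ge k+1$. We follow the reduction in [8, Section 5]. Suppose that $w_1>\alpha$, and choose $E$ of least cardinality with $w_1(E,Y)>\alpha$. By (5), $w_{k+1}(E,Y)>\alpha$. Choose $G\subseteq E$ with $\min\{|E|,k+1\}$ elements and put

$$Z=\{y\in Y:f(x,y)\le\alpha\text{ for all }x\in E\setminus G\}.$$

By minimality, $Z$ is nonempty.

If $v(G,Z)\le\alpha$, then (2) gives $q\in\Delta_{k+1}(Z)$ conceding at most $\alpha$ on $G$, and hence on $E$. This is impossible. Therefore $v_{k+1}(X,Z)\ge v(G,Z)>\alpha$. By (5), some $p\in\Delta_k(X)$ pays more than $\alpha$ throughout $Z$. It follows that

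$$w_1\big((E\setminus G)\cup\operatorname{supp}p,\,Y\big)>\alpha.$$

Minimality forces $|G|\le k$. Thus $G=E$, $Z=Y$, and $v_k>\alpha$. ∎

## 5. PROOFS OF THE MINIMAX THEOREMS

*Proof of Theorem 3.1.* The first two steps show that every $k$-critical game satisfies (3).

*Step 1.* Consider a $k$-critical game of size $m\times n$. By (2), $m,n\ge k+1$. We may assume that its value is 0 and that the first player has no optimal $k$-point strategy.

Deletion of a row $x$ makes the value negative. Otherwise an optimal $k$-point strategy of that subgame would be optimal in the whole game. Hence some $q^x\in\Delta_k(Y)$ is negative against every row other than $x$. Deletion of a column $y$ leaves the value nonnegative, so some $p^y\in\Delta_k(X)$ is nonnegative against every other column.

Every optimal strategy of the first player has full support, so $m\le n$ by (2). Lemma 1 gives $m\le2k$ and $(m-k)(n-k)\le k^2$. If $m\ge k+2$, then

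$$n\le k+k^2/2\le h(k).$$

*Step 2.* Let $m=k+1$, and regard the columns as vectors $a_y\in\mathbf R^X$. No $a_y$ is zero, since $p^y$ would then be optimal.

Fix an optimal strategy $p^*$ of the first player. As it has full support, a strategy $q$ of the second player is optimal exactly when $\sum q_ya_y=0$. Let $Y_0$ be a minimal support of such a strategy. Let $L$ be the span of its columns, and put $d=\dim L\ge1$. The cone generated by these columns is all of $L$, and $L$ is orthogonal to $p^*$. By Carathéodory's theorem, $|Y_0|\le d+1$.

For each row $x$, the quotient $\mathbf R^X/(L+\mathbf Re_x)$ has dimension $k-d$, because $p^*_x>0$. Apply Carathéodory's theorem for cones to the image of $\sum q^x_ya_y$ in this quotient. It gives a set $Y_x$ of at most $k-d$ columns such that a nonnegative combination of the columns in $Y_0\cup Y_x$ is negative in every row other than $x$.

Put $F=Y_0\cup\bigcup_xY_x$. The subgame $(X,F)$ has value 0, and each optimal strategy of its first player must give positive weight to every row. It is not $k$-solvable, so $F=Y$. Therefore

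$$n\le d+1+(k+1)(k-d)\le k^2+1.$$

For $k=2$, only the case $d=1$ needs improvement. The strategies orthogonal to $L$ then form a segment through $p^*$. Its endpoints lie on the boundary of the triangle and are not optimal. For each endpoint choose a column that is negative against it. These columns and $Y_0$ form a subgame of value 0 in which the first player's optimal strategies lie in the open segment. Hence $n\le4$.

*Step 3.* Return to the game in the theorem. It contains no $k$-critical subgame, so all its finite subgames are $k$-solvable.

Let $\alpha<w_k$. For each $x$, the function $\sum_{j=1}^kt_jf(x,y_j)$ is lower semicontinuous on the compact product of the simplex of weights with $Y^k$. The open sets on which these functions exceed $\alpha$ cover that product. Thus $w_k(E,Y)\ge\alpha$ for some finite $E$.

For every finite $F$ we now have $v_k(E,F)=w_k(E,F)\ge\alpha$. The compact sets

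$$\{p\in\Delta_k(E):f(p,y)\ge\alpha\},\qquad y\in Y,$$

therefore have the finite intersection property. A common point shows that $v_k\ge\alpha$. Hence $v_k\ge w_k$, and the reverse inequality always holds. ∎

*Proof of Theorem 3.2.* (a) For $k=1$, take the $2\times2$ identity matrix.

Let $k\ge2$ and $X=\{1,\dots,k+1\}$. We identify columns with affine functions on $\Pi=\{p\in\mathbf R^X:\sum p_i=1\}$. Put

$$u(p)=p_1+p_2-p_3-\dots-p_{k+1},\qquad \Pi_0=\{p\in\Pi:u(p)=0\},$$

and let $\Gamma$ be the set of nonnegative points of $\Pi_0$. Let $I=X$ if $k\ge3$. If $k=2$, let $I=\{1,2\}$; in this case $p_3=1/2$ on $\Gamma$.

For $i\in I$, choose $c^i\in\Gamma$ whose only zero coordinate is the $i$th. The flat $\Pi_i=\{p\in\Pi_0:p_i=0\}$ has dimension $k-2$. Choose an affine map

$$(g_{i1},\dots,g_{i,k-1})\colon\ \Pi_0\to\Big\{t\in\mathbf R^{k-1}:\sum_j t_j=0\Big\}$$

that vanishes at $c^i$ and restricts to a bijection on $\Pi_i$. For small $\eta>0$ define

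$$\psi_{ij}(p)=p_i-\eta^2+\eta g_{ij}(p)\qquad(p\in\Pi_0).$$

Extend these functions to $\Pi$ so that they are constant in the direction $z=e_1-e_{k+1}$. The columns of the game are $u$, $-u$ and the $\psi_{ij}$. Their number is $2+|I|(k-1)=h(k)$.

For small $\eta$, all $\psi_{ij}$ are positive at a fixed strictly positive point of $\Gamma$. The value is therefore 0. An optimal $p$ belongs to $\Gamma$, and averaging the inequalities $\psi_{ij}(p)\ge0$ over $j$ gives $p_i\ge\eta^2$ for $i\in I$. Thus $p$ has $k+1$ points, and the game is not $k$-solvable.

Subgames with at most $k$ rows are $k$-solvable by (2). Consider $(X,F)$ with $F\ne Y$. We show that the first player has an optimal strategy with a zero coordinate.

If $F$ omits one of $\pm u$, then one of the directions $\pm z$ makes all its columns nondecreasing. Move an optimal strategy in that direction until it reaches the boundary of the simplex.

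If $F$ contains both $\pm u$, the value is 0 and some $\psi_{ij}$ is omitted. Take $p\in\Pi_i$ with $g_{ij'}(p)=\eta$ for all $j'\ne j$. Then $\psi_{ij'}(p)=0$ for those $j'$, and $p\to c^i$ as $\eta\to0$. For small $\eta$, the point $p$ lies in $\Gamma$ and all $\psi_{i'j'}(p)$ with $i'\ne i$ are positive. Hence $p$ is optimal and $p_i=0$.

It remains to treat the second player in $(X,F)$. By (2), he has an optimal $q$ with at most $k+1$ points. Suppose that it has exactly $k+1$. Let $B$ be the matrix $f-v(X,F)$ on $X\times\operatorname{supp}q$, and take an optimal $p$ with $p_i=0$. Then $pB=0$, so the $k$ rows other than $i$ are linearly dependent. There is consequently a vector $\omega\ne0$ with

$$\sum_y\omega_y=0,\qquad (B\omega)_x=0\quad(x\ne i).$$

Choose its sign so that $(B\omega)_i\le0$. As $t\ge0$ increases, $q+t\omega$ remains optimal until a coordinate vanishes. This gives an optimal strategy with at most $k$ points.

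(b) Put $M=k-1$ and choose $c$ with $1/M<c<1/(M-1)$. Let $I_M$ and $J_M$ be the identity and all-ones matrices of order $M$. Consider

$$\begin{pmatrix}I_M&J_M\\cJ_M&I_M\end{pmatrix}.$$

The off-diagonal blocks are constant. Any subgame can therefore be solved by replacing each surviving diagonal block by its value, solving the reduced game of size at most $2\times2$, and playing optimally within the blocks.

A submatrix of $I_M$ with a zero column has a saddle point of value 0. Any other submatrix has value $1/j$, where $j$ is its number of columns. The value $1/M$ occurs only for $I_M$ itself.

If the reduced game has a saddle point, each player needs at most $M$ strategies. Otherwise both diagonal values are less than $c$, so they belong to $\{0,1/M\}$. In a proper subgame at least one of them is 0, and each player needs at most $M+1=k$ strategies.

For the whole matrix, the reduced game has no saddle point, so the second player has an optimal strategy of full support. Every optimal strategy of the first player therefore equalizes all columns and is constant on each block. Its two block weights are optimal in the reduced game, so both are positive. Its support has $2k-2>k$ points. ∎

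*Proof of Theorem 3.3.* Part (a) follows by applying Theorem 4.3 at every $\alpha$.

For (b), multiply the payoff in Lemma 3 by a constant so that all quantities asserted there to be positive exceed 2, and all those asserted to be negative are less than $-2$. Choose $H\ge\max\{2,\max|f|\}$ and add two rows and two columns:

$$\begin{array}{c|ccc}
 &y\in Y&y'&y''\\ \hline
x\in X&f(x,y)&1&-H\\
x'&-1&0&H^2\\
x''&H&-H^2&0
\end{array}$$

Call the enlarged strategy sets $X^*,Y^*$. Put $\gamma=1/(1+H+H^2)$ and $\rho=H^2\gamma$, so that $1/2<\rho<1$. We show that $v_3(X^*,F)=v_N(X^*,F)$ for every nonempty $F\subseteq Y^*$. Write $F_0=F\cap Y$. By Lemma 3(ii), there are three cases.

*Case 1: $y'\notin F$.* The row $x''$ dominates every $x\in X$ on $F$. Some optimal strategy is therefore supported on $\{x',x''\}$.

*Case 2: $y'\in F$, and some $p\in\Delta_2(X)$ pays more than 2 throughout $F_0$.* This includes $F_0=\emptyset$. If $y''\notin F$, then $p$ guarantees 1, the largest entry of column $y'$. If $y''\in F$, then $\rho p+(1-\rho)x'$ guarantees $\rho$, while $(1-\gamma)y'+\gamma y''$ concedes at most $\rho$. In both situations there is an optimal strategy with at most three points.

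*Case 3: $y'\in F$, $F_0\ne\emptyset$ and $v_N(X,F_0)<-2$.* The strategy $(1-\gamma)x'+\gamma x''$ guarantees $-\rho$.

Given any $N$-point strategy, choose $y\in F_0$ against which its normalized restriction to $X$ pays less than $-2$. If it has no weight on $X$, choose any $y\in F_0$. Against $\rho y+(1-\rho)y'$, both $x'$ and $x''$ pay $-\rho$, and the restriction to $X$ pays less than $1-3\rho<-\rho$. Hence $v_2(X^*,F)=v_N(X^*,F)=-\rho$.

The enlarged game is thus $(3,N)$-weakly concavelike. The added rows and columns keep their form when the players are interchanged and the payoff is negated. The same argument, using Lemma 3(iii), shows that the game is $(3,N)$-weakly convexlike. Since $3\le k,l\le N$, it has both properties in the theorem.

Finally, Lemma 3(i) puts the whole game in Case 3 for each player. Therefore

$$v_k(X^*,Y^*)=-\rho<\rho=w_l(X^*,Y^*).\qquad∎$$
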